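# An Optimal Start Gives No Guarantee – Worst-Case Equilibria of Iterated Selfish Re-routing with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Route coordination is useful only if its benefit survives the drivers' reactions. We study the re-routing model of Po, Yeung and Saad with quadratic costs. In it, $M$ vehicles travel to one destination over identical two-way links, starting from socially optimal routes. In each round a random fraction $f_{\rm s}$ of them switch to a cheapest route, provided that it is strictly cheaper than their own. Simulations end near the optimum when $f_{\rm s}$ is small. We prove that this cannot be guaranteed on all networks. For every fixed $0<f_{\rm s}<1$ and $\varepsilon>0$, we construct networks of unbounded degree, each with an optimal recommendation, on which the process stops with high probability after $O(\log M)$ rounds *at a Nash equilibrium costing at least $5/2-\varepsilon$ times the optimum*. No equilibrium exceeds $5/2$, so this is tight. Simultaneous moves are essential: if vehicles move one at a time from an optimum, the final ratio is at most $11/7$. With a chosen order of moves, $11/7$ can be approached if one-way links are allowed, and $35/23$ if they are not.

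## I. INTRODUCTION

Navigation services can in principle ease congestion by giving each driver a route from a socially optimal plan. Drivers remain free to leave that route, and other drivers then react. The value of the plan therefore depends on where these reactions end.

Po, Yeung and Saad [1] studied this question for vehicles with a common destination. They let a random fraction of the vehicles re-route in each round, using the traffic of the previous round. At small density and small fraction, their simulations on random regular graphs and on the England highway network ended close to the optimum, and they suggested that the behavior is robust to the topology. Later work found correlated switching, or herding, to be weak when the initial routes are optimized [2].

The model is a congestion game [3] with linear delays. In such games every Nash equilibrium costs at most $5/2$ times the optimum [4,5]. This is tight for load balancing [6] and for directed networks [7], but those examples exhibit a bad equilibrium without showing that traffic would reach it from the optimum. Indeed, single improving moves from the optimum lose a factor of at most $1+1/\sqrt3\approx1.577$ [6,8], and with a common destination the best equilibrium is within $4/3$ of the optimum [9,10]. Related games can be driven to bad states by an adversary who perturbs costs or controls some players [11], schedules arrivals and departures [12], or picks the initial state [13]. None of these interventions is available in the process of [1].

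Here we show that, for quadratic costs, *any fixed fraction $0<f_{\rm s}<1$ can carry the system from an optimum to the worst ratio that any equilibrium can have*. The networks are built for the given $f_{\rm s}$, and nothing intervenes once the process has started. They belong to the model of [1], with identical two-way links and one destination, but have unbounded degree. For moves made one at a time we lower the bound $1+1/\sqrt3$ to $11/7$, which is exact when the order of moves is chosen and one-way links are allowed.

Section II defines the model. Section III constructs the networks and follows the process on them. Section IV states and proves the two theorems, and Sec. V discusses their limits.

## II. MODEL

There are $M$ vehicles with distinct origins on a connected undirected graph. Each follows a simple path to the destination $\mathcal D$. The *load* $I_e$ counts the vehicles on link $e$ in both directions. The social cost, and the *price* of a route $P$ to vehicle $\nu$, are

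$$
\mathcal H=\sum_e I_e^2,\qquad \mathcal C_\nu(P)=\sum_{e\in P}\bigl(1+I_e^{\setminus\nu}\bigr), \tag{1}
$$

where $I_e^{\setminus\nu}$ omits $\nu$. This is the case $\gamma=2$ of [1], without the factor $1/M$. The prices of the current routes add up to $\mathcal H$. We write $\mathcal H^*$ for the minimum of $\mathcal H$.

A *road* of length $L$ is a chain of links whose inner nodes have degree two and are not origins. If it carries $I$ other vehicles, its price is $L(1+I)$. We allow parallel roads and positive rational lengths, since scaling all lengths by a suitable integer gives a simple graph and changes no comparison.

The vehicles start from a recommended configuration of cost $\mathcal H^*$. A *selected* vehicle keeps its route if that route is cheapest. Otherwise it moves to a cheapest route, with ties broken arbitrarily. A configuration in which nobody would move is a Nash equilibrium, and by [4,5] it satisfies

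$$
\mathcal H\le\tfrac52\,\mathcal H^*. \tag{2}
$$

We consider two scenarios.

1. *Simultaneous re-routing.* In each round a uniformly random set of $\lceil f_{\rm s}M\rceil$ vehicles is selected, independently of the past. All of them respond to the loads left by the previous round.
2. *Sequential re-routing.* One vehicle is selected at a time, in any order.

## III. ANALYTICAL SOLUTION

The basic piece of the construction, the *fan*, has an equilibrium with ratio close to $5/2$. To reach it, vehicles must leave the fan and return in a particular order. We arrange this by letting many copies of the fan share a few short roads, the *lures*. In each round a new lure looks cheap to all copies at once, so the selected vehicles crowd onto it, and later abandon it for another. Additional vehicles, the *guards*, fill each used lure for good. The lures thus hold exponentially many vehicles off the fans while adding almost nothing to $\mathcal H^*$.

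### A. Certifying the social optimum

We use the standard optimality test for convex flows.

**Lemma 1.** *Orient the roads, and take a configuration that uses them only in these directions. Suppose that a function $\phi$ on the nodes drops by an amount $g$ with*

$$
(2o-1)L\le g\le(2o+1)L \tag{3}
$$

*along every road of length $L$ and load $o$. Then the configuration is optimal.*

*Proof.* In any other configuration let $J$ be the net flow on the road. Its cost there is at least $LJ^2$, and $LJ^2\ge Lo^2+g(J-o)$ because $J$ is an integer. The terms $g(J-o)$ sum to zero, since the two flows have the same sources and sink. ∎

### B. The network

Fix $0<f_{\rm s}<1$ and put $c=\min(f_{\rm s},1-f_{\rm s})/2$. We choose, in this order, an integer $a\ge2$, a positive rational $\delta\le c/10$, and a large integer $\tau$. Put

$$
h=2a,\qquad \eta=1/\tau,\qquad n=\lceil(1-f_{\rm s})^{-3\tau}\rceil .
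$$

We assume $13\eta\le\delta$. Asymptotic notation refers to $\tau\to\infty$ with the other choices fixed.

#### 1. The fan

Let $x_k=1$ for $2\le k\le a$ and $x_k=2$ for $a<k\le h$. Starting from $d_1=1$, define $d_2,\dots,d_h$ by

$$
\ell_k=\frac{d_k}{x_k+1},\quad y_k=x_k\ell_k,\quad \lambda_k=\frac{d_{k+1}-d_k}{2},\quad \lambda_k+y_{k+1}=d_k-\eta . \tag{4}
$$

Thus $d_{k+1}=\frac32d_k-\eta$ for $k<a$, and $d_{k+1}=\frac97d_k-\frac67\eta$ for $k\ge a$. In particular $d_h<2^h$, and

$$
d_{k+1}-\tfrac12d_k\ge\tfrac34d_k . \tag{5}
$$

Define the class sizes

$$
m_1=2\cdot4^a,\quad m_k=4^a\ \ (2\le k\le a),\quad m_k=4^a\left(\tfrac34\right)^{k-a}\ \ (a<k<h),\quad m_h=\tfrac32m_{h-1}.
$$

The fan has junctions $v_1,\dots,v_h$, ordered from bottom to top, and the following roads and vehicles.

- For $k<h$, there are $m_k$ *rungs* of length $\lambda_k$ between $v_k$ and $v_{k+1}$.
- For $k\ge2$, there are $S_k=m_{k-1}/x_k$ *spokes* of length $\ell_k$ from $v_k$ to $\mathcal D$.
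- There are $m_k$ vehicles of *class* $k$. The origin of each is joined to $v_k$ by a *drive* of length $\delta$, and to $\mathcal D$ by a *bypass* of length $\delta+d_k-\eta/2$.

Class 1 is recommended its bypasses. For $k>a$, each spoke at $v_k$ is recommended to one vehicle of class $k$, its *holder*. All other vehicles take their drives, descend along rungs as needed, and leave by spokes at $v_2,\dots,v_a$. This can be done with exactly one vehicle on each spoke and on each rung above $v_2$, because

$$
2m_2=S_2,\qquad 2m_k=m_{k-1}+S_k\ \ (2<k<h),\qquad m_h=m_{h-1}+S_h .
$$

Since $S_k<m_k$ for $k>a$, we can order each class so that its last vehicle, the *leader*, is not a holder.

In the *target configuration*, each vehicle of class $k<h$ climbs its own rung to $v_{k+1}$ and takes a spoke there, with $x_{k+1}$ vehicles on each spoke. By (4) it pays $\delta+d_k-\eta$. Class $h$ uses its bypasses. Letting the cost per level first grow and then decay, so that both ends are negligible, is an idea from the load-balancing example of [6].

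The network contains $n$ copies of the fan, which share the node $\mathcal D$.

#### 2. The schedule

The schedule below serves only to define road lengths. Divide time into *phases* of $8\tau$ rounds. Each class has a number $u_k$, constant within a phase. In the opening phase, $u_1=d_1$ and $u_k=d_k/2$ for $k\ge2$. Put $y_1=d_1$. For $k=1,\dots,h$, *stage* $k$ has two parts.

- First, over $\lceil2^h/\delta\rceil$ phases, the pair $(u_k,u_{k+1})$ moves in equal steps from $(y_k,d_{k+1}/2)$ to $(d_k,y_{k+1})$. For $k=h$ there is no second coordinate.
- Then, over $m_k$ phases, the vehicles of class $k$ are *released* in order, one per copy at the start of each phase.

We count the opening phase as part of stage 1. The schedule lasts $t_*=O(\tau)$ rounds. Each $u_k$ is nondecreasing, lies in $[d_k/2,d_k]$, and rises by at most $\delta$ from one phase to the next.

During stage $k$ we have

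$$
|u_k-u_{k+1}|\le\lambda_k+\eta,\qquad |u_j-u_{j+1}|\le\lambda_j\quad(j>k). \tag{6}
$$

To see this, note that by (5) the difference is at most $\lambda_j$ whenever $d_j/2\le u_j\le2d_j/3$ and $u_{j+1}=d_{j+1}/2$. This covers $j>k$, and also the start of stage $k\ge2$. At the end of stage $k$ the difference is $\lambda_k+\eta$ by (4), and intermediate values follow by convexity. In stage 1 the pair is constant.

#### 3. Lures and guards

For each class $k$ and each round $t$ before its leader is released, add a *gate* node $z_{k,t}$ and a *lure* of length $5\eta$ from the gate to $\mathcal D$. In every copy, each vehicle of class $k$ that is still unreleased in round $t$ has an *access road* from its origin to $z_{k,t}$, of length

$$
A_{k,t}=\delta+u_k(t)-13\eta+\eta t/t_*\ \ge\ d_k/2 . \tag{7}
$$

This length increases strictly with $t$. The access road followed by the lure is the vehicle's *detour for round $t$*.

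Put $B_k=\lceil3d_k/(25\eta)\rceil$, so that

$$
\tfrac35d_k\le5\eta B_k<\tfrac34d_k . \tag{8}
$$

Each gate $z_{k,t}$ has $B_k$ *overflow roads* of length $\frac34d_k$ to $\mathcal D$, and $B_k$ *guards*. One guard starts at the gate and is recommended the lure. Each of the others belongs to its own timer.

#### 4. Timers

A timer for $z_{k,t}$ has $T=\lceil f_{\rm s}(t+\tau)\rceil$ steps. Put $G=2^h$ and $U=TG$. The timer has nodes $w_0,\dots,w_T,w'$ and the following roads.

| Road | Length |
|---|---|
| $w_0$ to $\mathcal D$ | $14U$ |
| $w_j$ to $\mathcal D$, for $0<j<T$ | $7U$ |
| $w_T$ to $w'$ | $4U$ |
| $w'$ to $\mathcal D$ | $4U$ |
| $w'$ to $z_{k,t}$ | $6U$ |

For $0\le j<T$, the origin of vehicle $j$ is joined to $w_j$ by a road of length $3G$ and to $w_{j+1}$ by a road of length $2G$. This vehicle is recommended to go to $w_j$ and then directly to $\mathcal D$. Vehicle $T-1$ is the guard. One further vehicle starts at $w_T$ and is recommended to go through $w'$ directly to $\mathcal D$.

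There are $O(\tau^2)$ timers. The vehicles outside the fans therefore number $O(\tau^3)$, and their recommended routes cost $O(\tau^4)$ in total. Hence $M=\Theta(n)=e^{\Theta(\tau)}$.

#### 5. Optimality of the recommendation

All recommended loads are 0 or 1. Define

$$
\begin{gathered}
\phi(\mathcal D)=0,\qquad \phi(v_1)=d_1-\eta/2,\qquad \phi(v_k)=d_k/2+\eta\quad(k\ge2),\\
\phi(z_{k,t})=15\eta,\qquad \phi(w_j)=14U+jG,\qquad \phi(w')=6U .
\end{gathered}
$$

At an origin of class $k$ put $\phi=\phi(v_k)+\delta$. At the origin of timer vehicle $j$ put $\phi=\phi(w_j)+3G$.

On used roads, the ratio of drop to length is 1 for drives, rungs, bypasses and the roads of length $3G$. It is 3 for lures. It lies in $[1,3]$ for spokes and for the remaining used timer roads, since $14U\le\phi(w_j)\le15U$.

On unused roads, the absolute drop is at most the length:

- on the lowest rungs it is $\lambda_1-\eta/2$, by (4);
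- on access roads it is at most $\delta+u_k(1)-14\eta$;
- on unused drives and on the roads of length $2G$ it equals the length;
- on unused bypasses it is $\delta+d_k/2+\eta$;
- on overflow roads it is $15\eta$, and from $w'$ to the gate it is $6U-15\eta$.

By Lemma 1, the recommendation is optimal.

### C. Analysis of the re-routing

#### 1. The random selections

**Lemma 2.** *With probability $1-e^{-\Omega(\tau)}$, the following hold up to round $t_*$.*

- **(E1)** *Every vehicle is selected in every window of $4\tau$ consecutive rounds.*
- **(E2)** *For each gate $z_{k,t}$, at least $B_k$ leaders of class $k$ are selected in round $t$ and in none of the next $2\tau$ rounds.*
- **(E3)** *In every round, at least $cB_k$ guards of each gate $z_{k,t}$ are selected. If its lure carries at least $B_k$ vehicles, at least $cB_k$ of those are not selected.*
- **(E4)** *For each timer of $z_{k,t}$, wait for vehicle $0$ to be selected, then for vehicle $1$ in a later round, and so on. The last wait ends in a round in $(t,t+2\tau]$.*

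*Proof.* A vehicle is selected in a given round with probability $f=f_{\rm s}+O(1/M)$, where $f\ge f_{\rm s}$. So (E1) fails with probability $O(n\tau(1-f_{\rm s})^{4\tau})=e^{-\Omega(\tau)}$.

The count in (E2) has mean $nf(1-f)^{2\tau}=e^{\Omega(\tau)}$. Its summands are negatively correlated indicators, so its variance is at most its mean. Chebyshev's inequality applies, as $B_k=\Theta(\tau)$.

For (E3), condition on the past and use Hoeffding's inequality for sampling without replacement [14]. For (E4), the number of waits completed in $s$ rounds is binomial with parameters $s$ and $f$, capped at $T$. Apply Hoeffding's inequality at $s=t$ and $s=t+2\tau$, using $t=O(\tau)$. There are only polynomially many conditions in $\tau$ in (E2)–(E4), so a union bound finishes the proof. ∎

From now on we assume (E1)–(E4). The rest of the analysis is deterministic.

#### 2. The timers

**Lemma 3.** *Suppose that no outside vehicle enters a timer, and that its guard can always continue from the gate at a price below $G$. Then vehicle $0$ switches to $w_1$ at its first selection. Each later vehicle $j$ switches to $w_{j+1}$ at its first selection after vehicle $j-1$ has switched. For $j<T-1$ it continues directly to $\mathcal D$, while the guard continues through the gate. There are no other changes, except to the guard's route beyond the gate.*

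*Proof.* Proceed by induction, and let $j$ be the next vehicle due to switch. The nodes $w_i$ and the origins between them form a chain. Leaving this chain by a road that one does not already use costs at least $14U$. Indeed, the roads of length $7U$ stay occupied, and going from $w_T$ through $w'$ costs a newcomer at least $8U+6U$.

A vehicle alone on a road of length $7U$ pays at most $3G+7U$, and the vehicle from $w_T$ pays at most $12U$. Neither can improve. If vehicle $j-1$ shares its road with vehicle $j$, it pays $2G+14U$ and cannot improve either.

Vehicle $j$ pays $3G+14U$. The stated switch costs $2G+14U$, plus less than $G$ in the case of the guard. Every other route costs at least $3G+14U$. The same comparison keeps the guard on routes through the gate. ∎

#### 3. The lures

Call round $s$ *orderly* if two conditions hold. Every selected fan vehicle ends the round either on its detour for round $s$ or on a route within its own copy. Every selected unreleased leader ends it on that detour.

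**Lemma 4.** *Suppose that all rounds before $s$ are orderly. Then the following hold at the start of round $s$, with $u_k=u_k(s)$.*

*(a) If $s>t+8\tau$, the lure of $z_{k,t}$ carries exactly its $B_k$ guards, and none of them would move.*

*(b) For any fan vehicle, every way to $\mathcal D$ that leaves an origin of class $k$ by an access road costs more than $\delta+u_k-3\eta$ from that origin.*

*(c) For an unreleased vehicle of class $k$, the unique cheapest such way from its own origin is its detour for round $s$. It costs at most $\delta+u_k-2\eta$. For a released vehicle, every such way from its own origin costs more than $\delta+d_k$.*

*Proof.* Consider the function equal to $d_j/3$ at $v_j$ and at origins of class $j$, and zero at all other road ends. It changes along each road by at most the road's length. So every path from an origin of class $k$ to $\mathcal D$ has length at least $d_k/3$.

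By (7), continuing from $z_{k,t}$ along an access road therefore costs at least $\frac56d_k$. Continuing into a timer costs at least $6U$. Both exceed the price $\frac34d_k$ of a free overflow road. By induction, only the guards of a gate use its overflow roads, so each guard always has a free one. Guards thus use only their lure or an overflow road, and Lemma 3 applies. By (8), a selected guard at the gate takes the lure whenever it carries fewer than $B_k$ other vehicles.

Now follow the lure of $z_{k,t}$. By (E4), it carries only its original guard until round $t$. By (E2), its load is at least $B_k$ at the end of each of the rounds $t,\dots,t+2\tau$. By then all its guards have reached the gate.

Its load stays at least $cB_k$ in every later round, by (E3). If the load was at least $B_k$, then $cB_k$ vehicles remain unselected. If it was smaller, then $cB_k$ selected guards take the lure.

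Fan vehicles join this lure only in round $t$, and leave it at their next selection. By (E1) they have all left by round $t+4\tau$. From then on each selected guard takes the lure and keeps it. This proves (a).

It remains to compare prices from an origin of class $k$ through the gate $z_{k,t}$.

- Avoiding the lure costs at least $d_k/2+\frac34d_k>\delta+d_k$.
- If $s>t+8\tau$, using the lure costs at least $d_k/2+\frac35d_k>\delta+d_k$.
- If $t<s\le t+8\tau$, then $u_k(t)\ge u_k-\delta$, and the lure has price at least $\frac35cd_k\ge6\delta$. The total exceeds $\delta+u_k$.
- If $t\ge s$, the access road is empty and the total is $A_{k,t}+10\eta$. This is smallest at $t=s$, where it lies in $(\delta+u_k-3\eta,\ \delta+u_k-2\eta]$.

A released vehicle has access roads only for $t<s$, and its class has $u_k=d_k$. Parts (b) and (c) follow. ∎

#### 4. The fans

**Lemma 5.** *All rounds up to $t_*$ are orderly, and fan vehicles obey the following rules.*

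*(i) A selected unreleased vehicle stays if it is a holder alone on its spoke. Otherwise it takes its detour for the current round.*

*(ii) At its first selection after release, a vehicle of class $j<h$ takes its drive, an empty rung to $v_{j+1}$, and a spoke there carrying $x_{j+1}-1$ vehicles. A vehicle of class $h$ takes its bypass. Neither moves again.*

*After round $t_*$, every fan is in the target configuration and the network is in Nash equilibrium.*

*Proof.* Rules (i) and (ii) make a round orderly. Assume that they have held before round $s$, which lies in stage $k$, and consider one copy.

*The current configuration.* By (E1), only holders remain on rungs and spokes after the opening phase. In each release phase, the released vehicle moves within $4\tau$ rounds. If it joins a holder, the holder leaves within $4\tau$ more. So no holder shares its spoke at the start of a release phase, and a spoke above $v_a$ is never empty.

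Class $j$ has $m_j$ rungs and $x_{j+1}S_{j+1}=m_j$ places on spokes. Hence the rung and spoke required in (ii) exist when needed, and all these places are filled by the end of stage $j$. In particular, the classes below $k$ are in the target configuration.

*The available routes.* A route either starts with the vehicle's bypass or an access road, or takes its drive and moves monotonically along rungs. In the latter case it *exits* at some $v_i$, by a spoke or by another vehicle's drive. Three bounds apply.

- **(A)** Exiting by another drive costs more than $u_i$. The drive costs at least $\delta$, and it is followed by a bypass or by a way covered by Lemma 4(b).
- **(B)** Exiting by a spoke that one is not already on costs $d_i$ if $i\le k$, and at least $y_i$ if $i>k$. Both are at least $u_i$. The bound $y_i$ also holds for an unreleased vehicle's own spoke, unless it is a holder alone there.
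- **(C)** Let $j\le k$. For a vehicle of class at least $j$, any way that descends from $v_j$ costs at least $d_j$. Indeed, for $i<j$ the rungs above $v_i$ are occupied and cost $d_{i+1}-d_i$, while exiting at $v_i$ costs at least $u_i=d_i$.

*Rule (i).* Take an unreleased vehicle of class $j$, so that $j\ge k$. By (A)–(C) and (6), every route through its drive costs at least $\delta+u_j-\eta$, except for the own spoke of a lone holder. Its bypass also costs more than $\delta+u_j-\eta$.

A lone holder pays $\delta+d_j/3<\delta+u_j-3\eta$, so it stays. For any other unreleased vehicle, Lemma 4(c) makes the current detour the unique cheapest route.

*Rule (ii).* Take a released vehicle of class $j<h$. Then $u_j=d_j$ and $u_{j+1}\ge y_{j+1}$. Its route in (ii) costs at most

$$
\delta+\lambda_j+y_{j+1}=\delta+d_j-\eta . \tag{9}
$$

The following alternatives all cost strictly more.

- The bypass costs $\delta+d_j-\eta/2$.
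- An access road costs more than $\delta+d_j$, by Lemma 4(c).
- Exiting at or below $v_j$ costs at least $\delta+d_j$, by (A)–(C).
- Exiting at $v_{j+1}$ by another drive costs more than (9), by (A).
- Exiting at $v_i$ with $i\ge j+2$ costs at least $(d_i-d_{j+1})/2+d_i/2$ from $v_{j+1}$. By (5), this exceeds $y_{j+1}$.

Any spoke at $v_{j+1}$ that the vehicle is not on costs at least $y_{j+1}$, with equality exactly when it carries $x_{j+1}-1$ vehicles. So the vehicle first moves as stated. Afterwards it is alone on its rung, its spoke carries at most $x_{j+1}$ vehicles, and no route is strictly cheaper.

For a released vehicle of class $h$, every route other than its bypass costs at least $\delta+d_h$. This completes the induction.

After round $t_*$ all fan vehicles have been placed, and the same comparisons show that none would move. The last lure belongs to round $t_*-8\tau$, so Lemmas 3 and 4(a) show that no other vehicle would move. ∎

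## IV. RESULTS

### A. Simultaneous re-routing

**Theorem 1.** *Fix $0<f_{\rm s}<1$ and $\varepsilon>0$. There are two-way networks with $M\to\infty$ vehicles, each with an optimal recommendation in which no two vehicles share a link, that have the following property. With probability $1-M^{-\Omega(1)}$, simultaneous re-routing stops within $O(\log M)$ rounds at a Nash equilibrium with*

$$
\mathcal H\ge\left(\tfrac52-\varepsilon\right)\mathcal H^* .
$$

*The implied constants depend only on $f_{\rm s}$ and $\varepsilon$. By (2), the constant $5/2$ cannot be increased.*

*Proof.* Lemmas 2 and 5 give the probability and the number of rounds, since $M=e^{\Theta(\tau)}$. It remains to compare costs.

Vehicles outside the fans contribute $O(\tau^4)=o(n)$ to $\mathcal H^*$. We may therefore work with one fan. Let $\tau\to\infty$ and then $\delta\to0$. The target configuration costs at least $\sum_{k=2}^{h-1}m_kd_k$, and the recommendation costs

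$$
m_1(d_1+\ell_2)+\sum_{k=2}^{h-1}m_k\left(\lambda_k+\frac{\ell_{k+1}}{x_{k+1}}\right).
$$

The bracket in the sum equals $d_k$ for $k<a$, and $\frac5{14}d_k$ for $k\ge a$. Also $m_kd_k/(m_ad_a)$ equals $(2/3)^{a-k}$ for $2\le k<a$, and $(27/28)^{k-a}$ for $a\le k<h$.

Divide both costs by $m_ad_a$ and let $a\to\infty$. The first term of the recommended cost vanishes, and the two geometric series sum to 2 and 28. The lower bound on the ratio tends to

$$
\frac{2+28}{2+\frac5{14}\cdot28}=\frac52 .
$$

So it suffices to take $a$ large, then $\delta$ small, and then $\tau$ large. ∎

Subdividing all links makes the number of vehicles per node as small as desired. Thus low density and a small fixed $f_{\rm s}$ together still give no guarantee beyond (2).

### B. Sequential re-routing

**Theorem 2.** *On every network, even one with one-way links, any Nash equilibrium reached from an optimum by sequential re-routing satisfies $\mathcal H\le\frac{11}7\mathcal H^*$. For suitable networks, optimal recommendations and orders of selection, the ratio comes arbitrarily close to $11/7$ if one-way links are allowed, and to $35/23$ if all links are two-way.*

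#### 1. Proof of the upper bound

Let $o_e$ be the initial loads and $o_e+t_e$ the final loads. We claim that

$$
\sum_e(2o_et_e+t_e^2+t_e)\le0,\qquad \sum_e(o_et_e+t_e^2-o_e)\le0,\qquad \sum_e(2o_et_e+|t_e|)\ge0 . \tag{10}
$$

The first inequality holds because every move lowers Rosenthal's potential $\frac12\sum_eI_e(I_e+1)$ [3]. The second holds because no vehicle gains by returning to its initial route, which gives $\sum_eI_e^2\le\sum_eo_e(I_e+1)$. These two are the ingredients of the bound in [6,8].

The third uses the common destination. Let $F$ be the piecewise linear function that agrees with $x^2$ at the integers. Minimize $\sum_eF(|J_e|)$ over real flows $J$ that carry one unit from each origin to $\mathcal D$. This minimum-cost flow problem has an integral optimum, which decomposes into routes and cycles. Its value is therefore $\mathcal H^*$.

Mixing the initial and final flows now gives $\sum_eF(o_e+\theta t_e)\ge\mathcal H^*$ for $0\le\theta\le1$. The right derivative at $\theta=0$ is the third sum in (10).

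Start from $\mathcal H-\mathcal H^*=\sum_e(2o_et_e+t_e^2)$. Multiply by 7, subtract four times each of the first two sums in (10), and add the third. This yields

$$
7(\mathcal H-\mathcal H^*)\le\sum_e\bigl(4o_et_e-t_e^2-4t_e+|t_e|+4o_e\bigr).
$$

For integers $o\ge0$ and $t\ge-o$ we have $4ot-t^2-4t+|t|\le4o(o-1)$. Indeed, for $t\ge0$ the left side is $t(4o-3-t)$. This is nonpositive if $o=0$, and at most $(2o-1)(2o-2)$ if $o\ge1$. For $t<0$ it is $|t|(5-4o-|t|)\le0$. Hence $7(\mathcal H-\mathcal H^*)\le4\mathcal H^*$. ∎

#### 2. Proof of the lower bounds

In this example, commuters abandon their side roads for a main road. Other vehicles then occupy the ends of those side roads, so that returning does not pay.

*Parameters.* Take a rational $q>1$ and an integer $W$ such that $r=(1+q^W)/2$ is just below 3 and $q(1+r)/2<2$. Choose a rational $\beta$ strictly between $q(1+r)/2$ and 2. Put $\rho=(r-1)/2$, so that $\beta+\rho>r$ and $\beta-\rho>1>\rho$. Let $\xi$ be a positive rational below both $1-\rho$ and $(2/\beta-1)\rho$. Put $b=\rho/3$ in the two-way case and $b=\xi$ in the one-way case. Finally choose a large integer $R$, and then a large integer $K$ that makes all vehicle counts below even integers.

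*Network.* A *trunk* has nodes $1,\dots,R+W$, the last of which is $\mathcal D$. Its road from $j$ to $j+1$ has length $q^{-2j}$. In the recommendation, $Kq$ vehicles join the trunk at node 1 and $K(q^j-q^{j-1})$ join at each node $j\ge2$. Trunk road $j$ thus has load $Kq^j$. The stretch from $i$ to $i+W$ has recommended price

$$
p_i=K\sum_{j=i}^{i+W-1}q^{-j},
$$

which decreases with $i$.

Vehicles joining at nodes $j\le W$ arrive by private roads of length 1. Those joining at $i+W$ form *group* $i$, which is divided into pairs.

- The *commuter* of a pair is recommended a private road of length $\beta p_i$ to node $i+W$. The last part of this road, of length $\rho p_i$, is the *ramp*. The commuter's origin is also joined to node $i$ by a road of length 1.
- The *resident* is recommended a private road of length $(b+\rho+\xi)p_i$ to node $i+W$. Its origin is also joined to the start of the ramp by a *connector* of length $bp_i$. In the one-way case, the connector leads only toward the ramp.

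*Optimality.* Let $\phi$ drop at rate $2Kq^j$ per unit length on trunk road $j$, at rate $2/\beta$ on commuters' recommended roads, and at rate 1 on the private roads into nodes $j\le W$. Then $\phi$ agrees at a commuter's origin and at node $i$. At a resident's origin put

$$
\phi=\phi(i+W)+\max(2\rho/\beta,\ b+\rho+\xi)\,p_i .
$$

By the choice of $\xi$, the difference across the connector is at most $bp_i$. Condition (3) holds on every road, so the recommendation is optimal.

*Moves.* For $i=1,\dots,R+W$ in turn, select the residents of group $i-W$ and the commuters of group $i$, where these exist. We show that each resident moves to its ramp and each commuter moves to the trunk at node $i$.

At step $i\le R$, the load on trunk road $j$ with $i\le j<i+W$ is at most $\frac12K(q^j+q^{i+W})$, counting the mover. The stretch from $i$ to $i+W$ therefore costs at most

$$
\left(\frac12+\frac r{1+q^{-1}}\right)p_i\le\frac{q(1+r)}2\,p_i<\beta p_i . \tag{11}
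$$

Trunk loads only increase, so this bound also holds at all earlier steps.

Let $P(j)$ be the mover's price along the trunk from node $\max(i,j)$ to $\mathcal D$. A route can leave the trunk and rejoin it only between nodes $g$ and $g+W$, through a pair of group $g$. Such an excursion has length at least $\beta p_g$. This exceeds $P(g)-P(g+W)$, by (11) for the stretch starting at $g$ if $g\ge i$, and at $\min(i,R)$ otherwise.

It follows that no way from trunk node $j$ costs less than $P(j)$, and that the trunk is the unique cheapest way from node $i$. For large $K$, a commuter therefore moves as claimed. A resident of group $g=i-W$ finds its ramp empty and saves $\xi p_g$ by using it. Going backward to node $g$ is worse, because $\beta-\rho>\rho+\xi$.

*Equilibrium.* At the end, trunk road $j$ carries at most $rKq^j$ vehicles, with equality for $W\le j\le R$. Every ramp and connector is occupied. For anyone but its own resident, an excursion through a pair of group $g$ now costs at least $(\beta+\rho)p_g$. This is because the ramp costs $2\rho p_g$, while avoiding it through a two-way connector costs more than $(3b+\rho)p_g=2\rho p_g$.

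For large $K$ we have $(\beta+\rho)p_g>rp_g+1$. Repeat the argument with $P$, taking $i$ to be the node where the vehicle joins the trunk. A resident's own pair imposes no condition, since there $P(g)=P(g+W)$. Hence no vehicle can improve.

*Costs.* The number of pairs in group $i$, multiplied by $p_i$, is $(r-1)K^2$. Divide both costs by $RK^2$, and let $K\to\infty$ and then $R\to\infty$. The ratio tends to

$$
\frac{r^2+(r-1)(b+\rho)}{1+(r-1)(\beta+b+\rho+\xi)} .
$$

As $r\to3$, we have $\beta\to2$, $\rho\to1$ and $\xi\to0$. The limit is $11/7$ in the one-way case and $35/23$ in the two-way case. ∎

## V. CONCLUSION

We determined how costly an equilibrium can be when it is reached by iterated selfish re-routing from an optimal recommendation, for quadratic costs and a common destination. For every fixed fraction $0<f_{\rm s}<1$, the worst ratio is exactly $5/2$, and it is approached with high probability. When only one vehicle is selected per round, the ratio is at most $11/7$. A small fraction of simultaneous movers is therefore not a small perturbation of sequential play.

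Our networks depend on $f_{\rm s}$, have unbounded degree, and come with one particular optimal recommendation. They do not contradict the simulations in [1]. They show that turning those observations into a guarantee requires further assumptions on the network or the recommendation.

We have not determined the sequential constant for purely two-way networks, which lies between $35/23$ and $11/7$. Our sequential examples also use a chosen order, and the typical outcome of a uniformly random order may be better. Bounded degrees and other cost exponents remain open as well.
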